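# Unbounded condition of the $K_{2.5}$ formulation in an interior method whose barrier parameter vanishes too early

Claude

*Autonomous unpublished manuscript*

**Abstract:** The matrix $K_{2.5}$ of Ghannad, Orban, and Saunders has bounded condition number when interior iterates converge to a strictly complementary solution of a regularized convex quadratic problem. We show that the assumption of convergence cannot be removed for the barrier update $\mu\leftarrow(1-\alpha)\mu$ that they describe, if $\alpha$ is a common primal and dual steplength set only by a fraction $\tau$ of the distance to the boundary. For every $\tau\in(0,1)$ we construct such a problem and a specially chosen, nearly central starting point. One full step sets $\mu=0$, after which the iterates converge to a non-optimal point and the condition number grows geometrically. The construction also shows that primal-dual affine scaling can fail on a linear problem for every fixed $\tau$.

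Conversely, on regularized problems the method converges from every positive start as long as $\mu$ never becomes zero. The condition number is then $o(1/\mu)$, uniformly over bounded and suitably centered starts, and no smaller exponent is valid for all $\tau$. On unregularized linear problems with a strictly feasible start, keeping $\mu$ positive ensures that the duality gap tends to zero.

**Keywords:** Convex quadratic optimization, primal-dual interior methods, condition number, regularization, affine scaling, global convergence

## 1 Introduction

This paper concerns the problem

$$
\begin{aligned}
&\underset{x,\,r}{\text{minimize}}\ \ c^Tx+\tfrac12x^THx+\tfrac12\|D_1x\|^2+\tfrac12\|r\|^2\\
&\text{subject to }\ Ax+D_2r=b,\quad x\ge0,
\end{aligned}\tag{1}
$$

with $H$ symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$ and $m\ge1$. We call (1) *regularized* if $D_1$ and $D_2$ are positive definite diagonal matrices. In the *unregularized linear problem*, $H$, $D_1$ and $D_2$ vanish and $A$ has full row rank.

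Greif, Moulding, and Orban (2014) and Morini, Simoncini, and Tani (2016) bound the eigenvalues of the block $3\times3$ systems from which interior methods obtain their steps. Ghannad, Orban, and Saunders (2020) analyze a smaller symmetric matrix, $K_{2.5}$. For regularized problems they show that it has a nonsingular limit at a strictly complementary solution. Their solver reduces the barrier parameter by $\mu\leftarrow(1-\alpha)\mu$, where $0<\alpha\le1$ is the steplength. Their analysis presumes that the iterates reach the solution. A natural strengthening would deduce a bounded condition number from properties of the problem alone.

Standard convergence theory does not supply this strengthening, because it relies on a neighborhood of the central path or on a potential function (Wright, 1997; Friedlander and Orban, 2012). Kojima, Megiddo, and Mizuno (1993) need neither, but their steplengths depart from a fixed fraction when the boundary is near. For $\mu=0$ the step is the primal-dual affine-scaling direction, for which Monteiro, Adler, and Resende (1990) obtain polynomial complexity with very short steps.

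Failures are known for related methods. Classical one-sided affine scaling converges on linear problems for step fractions up to $2/3$ (Tsuchiya and Muramatsu, 1995), and Mascarenhas (1997) shows that it can fail for $0.999$. We borrow from him the idea of a self-similar zigzag. Muramatsu and Vanderbei (1999) show that primal-dual affine scaling can fail on semidefinite problems. Cartis (2009) gives linear examples that defeat a Mehrotra-type corrector, and Wächter and Biegler (2000) give an example with nonconvex constraints. We know of no earlier example of convergence to a non-optimal point for the plain primal-dual direction, with a fixed step fraction, on a linear or convex quadratic problem.

We work with a single steplength determined by a fixed fraction $\tau\in(0,1)$. Our results are:

(i) for every $\tau$, a regularized problem with a strictly complementary solution on which the update above can give a non-optimal limit and unbounded $\operatorname{cond}(K_{2.5})$;

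(ii) for every $\tau$, an unregularized linear problem on which primal-dual affine scaling can fail;

(iii) a proof that on regularized problems the update can fail only by setting $\mu$ to zero, with upper and lower bounds on $\operatorname{cond}(K_{2.5})$ while $\mu>0$;

(iv) a corresponding convergence theorem for unregularized linear problems with a strictly feasible start, which also covers the usual choice $\mu=\sigma x^Tz/n$.

Section 2 specifies the iteration and Section 3 collects three lemmas. Section 4 constructs the examples. Section 5 treats positive barrier parameters, and Section 6 discusses what remains open.

### Notation

We write $e$ for a vector of ones, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $\|\cdot\|$ for the Euclidean norm. Throughout, $s:=x+z$, $s_{\min}:=\min_js_j$ and $\pi_j:=x_jz_j$. Iteration numbers are superscripts on vectors and subscripts on scalars, and a superscript $+$ marks the next iterate. The notation $a=\Theta(b)$ means that $a/b$ lies between two positive constants.

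## 2 Interior methods

Given $(x,y,z)$ with $(x,z)>0$, and $\mu\ge0$, the primal-dual step for (1) solves

$$
\begin{bmatrix}-(H+D_1^2)&A^T&I\\A&D_2^2&\\Z&&X\end{bmatrix}
\begin{bmatrix}\Delta x\\\Delta y\\\Delta z\end{bmatrix}
=\begin{bmatrix}r_d\\r_p\\\mu e-Xz\end{bmatrix},\tag{K3}
$$

where $r_d:=c+(H+D_1^2)x-A^Ty-z$ and $r_p:=b-Ax-D_2^2y$. Ghannad et al. (2020) compute this step from an equivalent system with matrix

$$
K_{2.5}=\begin{bmatrix}-\big(X^{1/2}(H+D_1^2)X^{1/2}+Z\big)&X^{1/2}A^T\\AX^{1/2}&D_2^2\end{bmatrix}.
$$

We denote its spectral condition number at iteration $k$ by $\kappa_k$.

Fix $\tau\in(0,1)$. All variables move with the steplength

$$
\alpha:=\max\{t\in(0,1]\mid x+t\Delta x\ge(1-\tau)x,\ \ z+t\Delta z\ge(1-\tau)z\}.\tag{2}
$$

**Definition 1 (Run)** *A run is a sequence generated by (K3) and (2) from a point with $(x^0,z^0)>0$, using any parameters $\mu_k\ge0$. It is strictly feasible if $r_p=0$ and $r_d=0$ initially.*

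Our main interest is the update

$$
\mu_{k+1}=\big(1-\min(\alpha_k,\bar\alpha)\big)\mu_k,\qquad \mu_0>0,\quad 0<\bar\alpha\le1.\tag{3}
$$

The rule stated by Ghannad et al. (2020, Section 5) is the case $\bar\alpha=1$. They do not specify the steplength, and (2) is the customary choice. Our statements concern this iteration in exact arithmetic, and not any safeguards that a particular code adds to it.

Each step multiplies $r_p$ and $r_d$ by $1-\alpha$. The last block row of (K3) gives

$$
z_jx_j^++x_jz_j^+=(2-\alpha)\pi_j+\alpha\mu.\tag{4}
$$

For a regularized problem, define

$$
M:=H+D_1^2+A^TD_2^{-2}A,\qquad q:=c-A^TD_2^{-2}b,\qquad w:=Mx+q-z.
$$

Elimination of $\Delta y$ leaves

$$
\Delta z=M\Delta x+w,\qquad Z\Delta x+X\Delta z=\mu e-Xz,\tag{5}
$$

and $w^+=(1-\alpha)w$. Because $M$ is positive definite, there is a unique solution $(x^*,y^*,z^*)$. It satisfies $z^*=Mx^*+q$, $(x^*,z^*)\ge0$ and $(x^*)^Tz^*=0$. It is *strictly complementary* if $x^*+z^*>0$.

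## 3 Preliminary results

The upper estimate in the first lemma is essentially contained in (Ghannad et al., 2020, Theorem 1).

**Lemma 1 (Condition number)** *For a regularized problem, $\operatorname{cond}(K_{2.5})=\Theta(1/s_{\min})$ on every bounded set of points $(x,z)>0$.*

**Proof.** On such a set $\|K_{2.5}\|=\Theta(1)$. Negating the first block row preserves the singular values and gives a matrix whose symmetric part dominates $\operatorname{diag}(D_1^2X+Z,D_2^2)$. Hence $\|K_{2.5}^{-1}\|=O(1/s_{\min})$. The leading block of $K_{2.5}^{-1}$ is $-(X^{1/2}MX^{1/2}+Z)^{-1}$, whose norm is at least $1/(M_{jj}x_j+z_j)$ for each $j$. □

**Lemma 2 (One step)** *For a regularized problem, put $\psi:=\mu/s_{\min}$. There is a constant $C$, depending only on $M$, such that*

$$
\|(\Delta x,\Delta z)\|\le C(\|x\|+\|w\|+\psi),\qquad
\alpha\ge\frac{\tau s_{\min}}{s_{\min}+\|\Delta x-\Delta z\|}.\tag{6}
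$$

*Moreover,*

$$
\pi_j^+\le\Big(1-\frac\alpha2+\frac{\alpha\mu}{2\pi_j}\Big)^2\pi_j,
\qquad\text{and}\qquad
\pi_j^+\le2\psi\max(x_j^+,z_j^+)\ \text{ if }\pi_j\le\mu.\tag{7}
$$

**Proof.** By (5), $(Z+XM)\Delta x=\mu e-Xz-Xw$. Dividing row $j$ by $s_j$ produces a matrix $I-T+TM$, with $T$ diagonal and $0\le T_{jj}\le1$. A null vector $u$ of this matrix satisfies $u_j(Mu)_j\le0$ for all $j$, so $u=0$. By compactness the inverses are uniformly bounded, which proves the first estimate.

Next, $s_j\Delta x_j=\mu-\pi_j+x_j(\Delta x_j-\Delta z_j)$, so that
$$
\Delta x_j/x_j\ge-1-|\Delta x_j-\Delta z_j|/s_j.
$$
The same holds for $\Delta z_j/z_j$, and the bound on $\alpha$ follows.

The first part of (7) is the arithmetic-geometric mean inequality applied to (4). If $\pi_j\le\mu$, then (4) gives $s_j\min(x_j^+,z_j^+)\le2\mu$, which proves the second part. □

The last lemma is a form of the classical stable manifold argument of Perron (1929).

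**Lemma 3 (Convergent orbit)** *Let $\Phi(\eta,\delta)$ be a continuously differentiable map between finite-dimensional spaces, defined near $(\eta_*,0)$, with $\Phi(\eta_*,0)=\eta_*$. Let $\theta\in(0,1)$. There are $\rho\in(\theta,1)$ and $C$ with the following property. If $\varepsilon$ is small enough and $\|\delta_l\|\le\varepsilon\theta^l$ for all $l\ge0$, then $\eta_{l+1}=\Phi(\eta_l,\delta_l)$ has a solution with $\|\eta_l-\eta_*\|\le C\varepsilon\rho^l$.*

**Proof.** Take $\eta_*=0$ and $J:=\partial_\eta\Phi(0,0)$. Choose $\rho\in(\theta,1)$ different from the modulus of every eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors for the eigenvalues of modulus below and above $\rho$. On sequences with norm $\sup_l\rho^{-l}\|\eta_l\|$, the operator

$$
(Gu)_l:=\sum_{i<l}J^{l-1-i}\Pi_-u_i-\sum_{i\ge l}J^{l-1-i}\Pi_+u_i
$$

is bounded, negative powers being taken on the range of $\Pi_+$. It satisfies $(Gu)_{l+1}=J(Gu)_l+u_l$.

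Near the origin, $\Phi(\eta,\delta)-J\eta$ has Lipschitz constant at most $1/(2\|G\|)$ in $\eta$, and $\Phi(0,\delta)=O(\|\delta\|)$. Thus $\eta\mapsto G\big((\Phi(\eta_l,\delta_l)-J\eta_l)_l\big)$ is a contraction of a ball of radius $C\varepsilon$. Its fixed point is the required solution. □

## 4 An example with unbounded condition number

We arrange for the two members of one complementary pair to block the step in turn. Two consecutive steps then multiply both by about $(1-\tau)(1+\tau)$. The other variables must push this pair in alternating directions even though they converge. The push comes from two fourth-order terms in their motion that depend differently on the steplengths.

### 4.1 A local construction

For $p=(x,z)$ and $p'=(x',z')$ in $\mathbb R^{2N}$, let $B(p,p'):=Xz'+X'z$. The last block row of (K3) reads

$$
B(p,\Delta p)=\mu e-\tfrac12B(p,p).\tag{8}
$$

Fix $\bar p>0$ and an $N$-dimensional subspace $\mathcal L\subset\mathbb R^{2N}$ such that $u^Tv\ge0$ for all $(u,v)\in\mathcal L$. If $B(\bar p,(u,v))=0$ and $(u,v)\ne0$, then $u^Tv<0$. Therefore $h\mapsto B(\bar p,h)$ maps $\mathcal L$ bijectively onto $\mathbb R^N$. Let $P$ be its inverse, and define a commutative product on $\mathbb R^{2N}$ by $h\circ h':=PB(h,h')$. Put

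$$
f_1:=-\tfrac12\,\bar p\circ\bar p,\quad f_2:=f_1\circ f_1,\quad f_3:=f_1\circ f_2,\quad f_4:=f_1\circ f_3,\quad f_5:=f_2\circ f_2.
$$

These vectors play the role of the elementary differentials of Butcher (1963). The product need not be associative, so $f_4$ and $f_5$ can differ.

We append one complementary pair $(\xi,\zeta)$. Given a linear functional $\ell$ on $\mathcal L$, a scalar $\chi>0$ and a vector $g$ with $B(\bar p,g)=0$, let

$$
\mathcal F:=\{(p,\xi,\zeta)\mid p=\bar p+h+\xi g,\ \ \zeta=\ell(h)+\chi\xi,\ \ h\in\mathcal L,\ \xi\in\mathbb R\}.\tag{9}
$$

A *run on $\mathcal F$* is a sequence of positive points of $\mathcal F$ whose directions are parallel to $\mathcal F$ and satisfy (8) for all $N+1$ pairs, and whose steplengths are given by (2). In our applications these are exactly the strictly feasible runs.

**Proposition 1 (Convergence to a corner)** *For each $\tau\in(0,1)$ there is a pair $(\lambda_4,\lambda_5)\ne0$ with the following property. Assume that $f_1,\dots,f_5$ are linearly independent and that, for some $\nu>0$,*

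$$
\ell(f_1)=\ell(f_2)=\ell(f_3)=0,\qquad \ell(f_4)=\nu\lambda_4,\qquad \ell(f_5)=\nu\lambda_5.\tag{10}
$$

*Let $0<\theta<(1-\tau^2)^{7/8}$. Then there is $\bar\mu>0$ such that, for every sequence with $0\le\mu_k\le\bar\mu\theta^k$, some run on $\mathcal F$ converges to $(\bar p,0,0)$, with $\xi_k$ and $\zeta_k$ both $\Theta((1-\tau^2)^{k/2})$.*

**Proof.** *Scaling.* Write the direction as $(\Delta h+\Delta\xi\,g,\ \Delta\xi,\ \ell(\Delta h)+\chi\Delta\xi)$ with $\Delta h\in\mathcal L$. Applying $P$ to (8), and adding the equation for the extra pair, gives

$$
\begin{aligned}
\Delta h+(h+\xi g)\circ(\Delta h+\Delta\xi\,g)&=f_1-h-\tfrac12(h+\xi g)\circ(h+\xi g)+\mu Pe,\\
\zeta\Delta\xi+\xi\big(\ell(\Delta h)+\chi\Delta\xi\big)&=\mu-\xi\zeta.
\end{aligned}\tag{11}
$$

Complete $f_1,\dots,f_5$ to a basis $f_1,\dots,f_N$ of $\mathcal L$, and give $f_i$ the degree $d_i:=\min(i,4)$. For a scale $t>0$, substitute

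$$
h=-\sum_it^{d_i}u_if_i,\qquad \Delta h=\sum_it^{d_i-1}v_if_i,\qquad \mu=t^7\hat\mu,\qquad \alpha=t\hat\alpha,
$$
$$
(\chi\xi,\zeta)=t^4(\hat\xi,\hat\zeta),\qquad(\chi\Delta\xi,\Delta\zeta)=t^3(\Delta\hat\xi,\Delta\hat\zeta).
$$

By (10),

$$
\hat\zeta=\hat\xi-\sum_{i\ge4}\ell(f_i)u_i,\qquad \Delta\hat\zeta=\Delta\hat\xi+\varphi,\qquad\text{where }\varphi:=\sum_{i\ge4}\ell(f_i)v_i.
$$

The state is $\eta:=(u,\hat\xi)$, and a step replaces it by $(u-\hat\alpha v,\ \hat\xi+\hat\alpha\Delta\hat\xi)$.

Divide coordinate $i$ of the first equation of (11) by $t^{d_i-1}$, and divide the second equation by $t^7/\chi$. If $d_i+d_j\le4$, then $f_i\circ f_j$ is a basis vector of degree $d_i+d_j$. All other products in the first equation, including those involving $g$, carry a factor $t^4$, and we divide by at most $t^3$. The terms $h$ and $h\circ h$ carry one more power of $t$ than $\Delta h$ and $h\circ\Delta h$.

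We therefore obtain a linear system for $(v,\Delta\hat\xi)$ whose coefficients are polynomials in $(\eta,t,\hat\mu)$. At $t=\hat\mu=0$ it is

$$
v_1=1,\quad v_2=u_1v_1,\quad v_3=u_1v_2+u_2v_1,\quad v_4=u_1v_3+u_3v_1,\quad v_5=u_2v_2,\quad v_i=0\ \ (i>5),\tag{12}
$$

together with $(\hat\xi+\hat\zeta)\Delta\hat\xi=-\hat\xi\varphi$. For $\hat\xi,\hat\zeta>0$ this system is triangular and nonsingular, so the solution is smooth in $(\eta,t,\hat\mu)$ nearby. At $t=\hat\mu=0$,

$$
\frac{\Delta\hat\zeta}{\hat\zeta}=-\frac{\Delta\hat\xi}{\hat\xi}=\frac{\varphi}{\hat\xi+\hat\zeta}.
$$

Consider a neighborhood of such a point at which $\varphi>0$. For small $t>0$, the variable $\xi$ restricts the steplength to $O(t)$, while $\zeta$ increases. No component of $p$ blocks, because $p$ is close to $\bar p$ and its direction is bounded. Thus (2) gives the smooth expression $\hat\alpha=-\tau\hat\xi/\Delta\hat\xi$. If $\varphi<0$, the roles of $\xi$ and $\zeta$ are exchanged. In both cases the limiting step has

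$$
\hat\alpha=\frac{\tau(\hat\xi+\hat\zeta)}{|\varphi|},\qquad
\hat\xi^+=(1-\tau\operatorname{sign}\varphi)\hat\xi,\qquad
\hat\zeta^+=(1+\tau\operatorname{sign}\varphi)\hat\zeta.\tag{13}
$$

*A self-similar orbit of the limiting iteration.* Let $\beta:=(1-\tau^2)^{1/4}$, and let $\hat\alpha_0+\hat\alpha_1=1-\beta$. Define $u^0$ and $u^1$ by

$$
u_i^0:=\frac{\hat\alpha_0v_i^0+\hat\alpha_1v_i^1}{1-\beta^{d_i}},\qquad u_i^1:=u_i^0-\hat\alpha_0v_i^0,\tag{14}
$$

where $v^0=v(u^0)$ and $v^1=v(u^1)$ are given by (12). This is a recursion in $i$, because $v_i$ depends only on earlier components of $u$. All these quantities are polynomials in $\hat\alpha_0$, and
$$
u_i^1-\hat\alpha_1v_i^1=\beta^{d_i}u_i^0.
$$

We claim that $D:=v_4^0v_5^1-v_5^0v_4^1$ is nonzero for small $\hat\alpha_0>0$. By (12),

$$
v_2=u_1,\qquad v_3=u_1^2+u_2,\qquad v_4=u_1^3+u_1u_2+u_3,\qquad v_5=u_1u_2.
$$

At $\hat\alpha_0=0$ we have $u^0=u^1$, with leading components

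$$
1,\qquad U:=\frac1{1+\beta},\qquad V:=\frac{1+U}{1+\beta+\beta^2}.
$$

There the derivatives of $v_4$ and $v_5$ in the direction $v$ are $5+2U$ and $1+U$. Since $u^1=u^0-\hat\alpha_0v^0$,

$$
D=\hat\alpha_0\big[(5+2U)U-(1+U+V)(1+U)\big]+O(\hat\alpha_0^2)
=-\frac{(1-\beta)^2}{1+\beta+\beta^2}\,\hat\alpha_0+O(\hat\alpha_0^2).
$$

This proves the claim. Fix $\hat\alpha_0\in(0,1-\beta)$ with $D\ne0$, and define $(\lambda_4,\lambda_5)$ by

$$
\hat\alpha_0(\lambda_4v_4^0+\lambda_5v_5^0)=2\tau,\qquad
\hat\alpha_1(\lambda_4v_4^1+\lambda_5v_5^1)=-2\tau.\tag{15}
$$

This pair depends only on $\tau$.

Start the limiting iteration at $\eta_*:=(u^0,\nu)$. By (14) and (15), $\lambda_4u_4^0+\lambda_5u_5^0=0$ and $u_i^0=0$ for $i>5$, so $\hat\xi=\hat\zeta=\nu$. The first step has $\varphi=2\tau\nu/\hat\alpha_0$. By (13) its length is $\hat\alpha_0$, and it leads to $u^1$ with $(\hat\xi,\hat\zeta)=((1-\tau)\nu,(1+\tau)\nu)$. The second step has $\varphi=-2\tau\nu/\hat\alpha_1$ and length $\hat\alpha_1$. It leads to $u_i=\beta^{d_i}u_i^0$ and $\hat\xi=\hat\zeta=\beta^4\nu$.

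*The exact iteration.* Let $\Phi(\eta,(t,\hat\mu,\hat\mu'))$ consist of two steps at scale $t$, with parameters $\hat\mu$ and $\hat\mu'$ and blocked by $\xi$ and $\zeta$ respectively, followed by a change to the scale $\beta t$. The change of scale divides $u_i$ by $\beta^{d_i}$ and $\hat\xi$ by $\beta^4$. We have shown that $\Phi$ extends smoothly to a neighborhood of $(\eta_*,0)$ and that $\Phi(\eta_*,0)=\eta_*$.

Take $t_l:=t_0\beta^l$ and $\bar\mu:=t_0^8$. The parameters $\delta_l:=(t_l,\ \mu_{2l}/t_l^7,\ \mu_{2l+1}/t_l^7)$ satisfy

$$
\|\delta_l\|\le3t_0\max(\beta,\theta^2/\beta^7)^l,
$$

and $\theta^2<\beta^7$. For small $t_0>0$, Lemma 3 gives an orbit that stays close to $\eta_*$ and converges to it. In the original variables this orbit is a run on $\mathcal F$ with $h^k\to0$ and $\xi_k,\zeta_k=\Theta(\beta^{2k})$. □

### 4.2 Problems on which the iteration fails

**Theorem 1 (Unbounded condition number)** *Let $\tau\in(0,1)$ and $\varepsilon>0$. There is a problem (1) with*

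$$
m=n=8,\qquad H=0,\qquad D_1=D_2=I,\qquad\|A\|\le\varepsilon,\qquad b=0,\qquad c>0,
$$

*and hence with the strictly complementary solution $x^*=0$, $z^*=c$, that has the following property. For each $0<\theta<(1-\tau^2)^{7/8}$ there is $\bar\mu>0$ such that, for every sequence with $0\le\mu_k\le\bar\mu\theta^k$, some strictly feasible run converges to a point with $x\ne0$ and has*

$$
\kappa_k=\Theta\big((1-\tau^2)^{-k/2}\big).
$$

**Proof.** Take $N=7$, $\bar p=(e,\bar z)$ and $\mathcal L=\{(u,M_0u)\}$. Here $M_0=\operatorname{diag}(I_5,M_1)$ with $M_1$ symmetric of order two, and $\bar z_6=\bar z_7=2$. Identify $(u,M_0u)$ with $u$. Then

$$
f_1=-(\bar Z+M_0)^{-1}\bar z,\qquad
u\circ u'=(\bar Z+M_0)^{-1}\big(\operatorname{diag}(u)M_0u'+\operatorname{diag}(u')M_0u\big).
$$

For $j\le5$, put $\omega=\bar z_j/(1+\bar z_j)$. Component $j$ of $f_i$ is $-\omega(-2\omega(1-\omega))^{i-1}$ for $i\le4$, and the components $j$ of $f_4$ and $f_5$ agree. The components of $e,f_1,\dots,f_4$ are thus polynomials in $\omega$ of degrees $0,1,3,5,7$. We can therefore choose $\bar z_1,\dots,\bar z_5\in[2,3]$ so that the restrictions of $e,f_1,\dots,f_4$ to the first five components are independent.

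The last two components of $f_4-f_5$ are rational functions of $M_1$. For $M_1=\begin{bmatrix}0&-2\\-2&2\end{bmatrix}$, the last two components of $-f_1,\dots,-f_5$ are

$$
(3,2),\quad(28,16),\quad(248,144),\quad(2208,1280),\quad(2176,1280).
$$

So these functions do not both vanish identically, and $f_4\ne f_5$ for some symmetric $M_1$ arbitrarily close to $I$. For such $M_1$, the vectors $e,f_1,\dots,f_5$ are independent.

Choose $a\in\mathbb R^7$, proportional to $\nu$, so that $\ell(u):=a^Tu$ satisfies (10) and $a^Te=-\nu$. Set

$$
M:=\begin{bmatrix}M_0&a\\a^T&1\end{bmatrix},\qquad q:=\begin{bmatrix}\bar z-M_0e\\\nu\end{bmatrix}.
$$

With $M_1$ close to $I$ and $\nu$ small, $q>0$ and $M$ is as close to $I$ as we wish. The solutions of $(z,\zeta)=M(x,\xi)+q$ form the set (9), with

$$
g=(-u_a,\ \bar Zu_a),\qquad\chi=1-a^Tu_a,\qquad u_a:=(\bar Z+M_0)^{-1}a.
$$

Here $B(\bar p,g)=0$, and $\chi>0$ for small $\nu$. Proposition 1 provides runs whose primal part converges to $(e,0)$.

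Multiplying $M$, $q$, the dual variables and $\mu$ by a common positive factor leaves the iteration unchanged. We may therefore assume that the eigenvalues of $M$ lie in $[1,1+\varepsilon^2]$. The data $A=(M-I)^{1/2}$, $b=0$ and $c=q$ then reproduce $M$ and $q$. Lemma 1 gives the growth of $\kappa_k$. □

The starting point in Theorem 1 is poorly centered. We repair this by repeating variables, much as Deza, Nematollahi, and Terlaky (2008) repeat constraints to move a central path.

**Corollary 1 (Failure from a nearly central point)** *Let $\tau\in(0,1)$ and $\varepsilon>0$. There are a problem with data as in Theorem 1, except that $n$ is larger, and a strictly feasible point with $1\le x_j^0z_j^0\le1+\varepsilon$ for all $j$, such that the following holds. With $\mu_0=1$ and the update $\mu_{k+1}=(1-\alpha_k)\mu_k$, the first step is full, the iterates converge to a non-optimal point, and $\kappa_k=\Theta((1-\tau^2)^{-k/2})$.*

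*If (3) is used from the same point, then $\sup_k\kappa_k\to\infty$ as $\bar\alpha\nearrow1$.*

**Proof.** Take the run of Theorem 1 with all $\mu_k=0$. Let $(x,z)$ be its starting point, with products $\pi_j$. For large $T$, let $n_j$ be the largest integer smaller than $T\pi_j$. Split $n=\sum_jn_j$ indices into eight groups of these sizes. Let column $j$ of $E\in\mathbb R^{n\times8}$ be the indicator of group $j$ divided by $\sqrt{n_j}$, so that $E^TE=I$.

Replace $A$ by $AE^T$ and $c$ by $\sqrt T\,Ec$. The map $(x,z)\mapsto\sqrt T(Ex,Ez)$ preserves feasibility, equations (5) with $\mu=0$, and the steplength. It therefore carries our run to a failing run of the new problem. In group $j$, the initial products are $1+\omega_j/n_j$, where $\omega_j:=T\pi_j-n_j\in(0,1]$.

Let $u>0$ minimize $\frac12u^TMu-\sum_j\omega_j\log u_j$. Then $u_j(Mu)_j=\omega_j$ and $\|u\|^2\le u^TMu\le8$. Start from the feasible point

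$$
(x^0,z^0):=\sqrt T(Ex,Ez)+(Eu,EMu).
$$

The componentwise products of $Eu$ and $EMu$ are $\omega_j/n_j$. Substitution in (5) now shows that the direction for $\mu_0=1$ is $-(Eu,EMu)$. As $T\to\infty$, its components tend to zero, while those of $\sqrt T(Ex,Ez)$ tend to positive limits. For large $T$, the products $x_j^0z_j^0$ thus lie in $[1,1+\varepsilon]$ and $\alpha_0=1$. This step sets $\mu_1=0$ and reaches the start of the failing run.

The last assertion holds because each iterate depends continuously on $\bar\alpha$. □

**Corollary 2 (Failure without regularization)** *For every $\tau\in(0,1)$ there is an unregularized linear problem with $n=26$ on which some strictly feasible run with $\mu_k\equiv0$ converges to a point with positive duality gap.*

**Proof.** Let $v=(\frac12,1,2,3,4)$, and let $V\in\mathbb R^{25\times5}$ be block diagonal with five copies of the column $v$. Take $\mathcal L=\operatorname{Range}(V)\times\operatorname{Null}(V^T)$ and $\bar p=(e,\bar z)$. The product $\circ$ acts on each block separately.

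Within one block, write elements of $\mathcal L$ as $(\omega v,\bar Z\eta)$ with $\omega\in\mathbb R$. Understand operations on vectors componentwise, and let $\langle\cdot\rangle$ be the average with weights proportional to $\bar z_jv_j^2$. For $u\in\mathbb R^5$, the element $P\bar Zu$ has $\omega=\langle u/v\rangle$ and $\eta=u-\omega v$. The product of two elements corresponds to $u=v(\omega\eta'+\omega'\eta)$.

Choose the weights so that $\langle1/v\rangle=1$, and put $m_i:=\langle v^i\rangle$. The coordinates of $(-1)^{d_i}f_i$ are

$$
\begin{aligned}
\omega_1&=1,&\eta_1&=1-v,\\
\omega_2&=2(1-m_1),&\eta_2&=2v(m_1-v),\\
\omega_3&=2(m_1^2-m_2)+2(1-m_1)^2,&\eta_3&=v(\eta_2+\omega_2\eta_1-\omega_3),\\
\omega_4&=-2m_3+(\text{a polynomial in }m_1,m_2),\\
\omega_5&=8(1-m_1)(m_1^2-m_2).
\end{aligned}
$$

Inspecting the monomials $m_3$, $m_1m_2$, $m_2$ and $m_1$ in turn shows that $\omega_1,\dots,\omega_5$ are independent polynomials. Positive weights with $\langle1/v\rangle=1$ exist, and the vectors $v^{-1},e,v,v^2,v^3$ are independent. Hence $(m_1,m_2,m_3)$ ranges over a nonempty open set. We can therefore choose $\bar z$ in the five blocks so that the primal parts of $f_1,\dots,f_5$ are independent. Then (10) holds for a functional $\ell(V\omega,\cdot)=a^T\omega$ with $0\ne a\in\mathbb R^5$.

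Let $A\in\mathbb R^{21\times26}$ have null space $\{(V\omega,a^T\omega)\mid\omega\in\mathbb R^5\}$, and set $b=A(e,0)$ and $c=(\bar z,0)$. Call the primal variables $(x,\zeta)$ and the dual slacks $(z,\xi)$. Feasibility means

$$
x=e+V\omega,\qquad\zeta=a^T\omega,\qquad V^T(z-\bar z)+a\xi=0.
$$

This is the set (9) with $g=(V\omega_a,-\bar ZV\omega_a)$ and $\chi=a^T\omega_a>0$, where $\omega_a:=(V^T\bar ZV)^{-1}a$. Proposition 1 gives a run whose gap tends to $e^T\bar z>0$. □

## 5 Iterations with a positive barrier parameter

### 5.1 Regularized problems

By Lemma 2, the effect of the centering term on the step is measured by $\psi_k=\mu_k/s^k_{\min}$. We first show that this effect becomes negligible when $\mu_k$ is small.

**Lemma 4 (Distance from a corner)** *Fix a symmetric positive definite $M$, $\tau\in(0,1)$, $\Gamma\ge1$ and $\varepsilon>0$. There is $\delta>0$ with the following property. Consider a run of (5) and (2), for any $q$, with nonincreasing barrier parameters and $\mu_0\le\Gamma(s^0_{\min})^2$. Suppose that*

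$$
\max\big(\|(x^l,z^l)\|,\ \|w^l\|,\ \psi_l\big)\le L\quad(0\le l\le k),\qquad\mu_k\le\delta L^2.
$$

*Then $\psi_k\le\varepsilon L$.*

**Proof.** Dividing $x$, $z$ and $q$ by $L$, and the barrier parameters by $L^2$, reduces us to $L=1$. Suppose that the lemma fails. Then there is a sequence of runs and indices $k$ along which $\mu:=\mu_k\to0$ and $s^k_{\min}<\mu/\varepsilon$. Since $s^k_{\min}\ge(1-\tau)^k\sqrt{\mu/\Gamma}$, we have $k\to\infty$.

*Passage to a limit.* For $l\le k$ we have $s^l_{\min}\ge\mu_l\ge\mu$. By (6), the directions are bounded and $\alpha_l\ge c_0\mu$ for a constant $c_0>0$.

Let $j$ attain $s^k_{\min}$. For each fixed $i\ge0$,
$$
\mu\le\mu_{k-i}\le s_j^{k-i}\le(1-\tau)^{-i}\mu/\varepsilon.
$$
For $i\ge1$, (4) gives $\alpha_{k-i}\mu\le s_j^{k-i}s_j^{k-i+1}$, so $\alpha_{k-i}=O(\mu)$. Hence $x$, $z$ and $w$ change by $O(\mu)$ between iterations $k-i$ and $k$.

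Pass to a subsequence along which $s_j^k/\mu$ is bounded for $j$ in a nonempty set $\mathcal J$ and tends to infinity for $j\notin\mathcal J$. By diagonal extraction we may assume that, for every $i$,

$$
\frac{(x_{\mathcal J}^{k-i},z_{\mathcal J}^{k-i})}{\mu}\to p_i\ge0,\qquad
(\Delta x^{k-i},\Delta z^{k-i})\to\Delta_i,\qquad
\frac{\mu_{k-i}}\mu\to m_i\ge1,
$$

and that $\alpha_{k-i}/\mu\to a_i\ge c_0$ for $i\ge1$. Write $\Delta_{i,\mathcal J}$ for the components of $\Delta_i$ belonging to $\mathcal J$. In the limit,

$$
p_{i-1}=p_i+a_i\Delta_{i,\mathcal J},\qquad B(p_i,\Delta_{i,\mathcal J})=m_ie.\tag{16}
$$

We may also assume that $w^k$, $z^k$ and the ratios $x_j^k/s_j^k$ converge. For $j\notin\mathcal J$, divide complementarity equation $j$ at iteration $k-i$ by $s_j^{k-i}$. Because $\mu=o(s_j^k)$, the limit has the form $(1-\vartheta_j)\Delta x_j+\vartheta_j\Delta z_j=\text{constant}$, where $\vartheta_j\in[0,1]$ and the constant do not depend on $i$. The limit of $\Delta z-M\Delta x=w$ does not depend on $i$ either.

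Consequently, if $(u,v)$ is a linear combination of the $\Delta_i$ whose coefficients sum to zero, then $v=Mu$ and $u_jv_j\le0$ for $j\notin\mathcal J$. It follows that

$$
u_{\mathcal J}^Tv_{\mathcal J}\ge u^TMu\ge\lambda_{\min}(M)\|u\|^2.\tag{17}
$$

*The limiting sequence cannot exist.* Let $Q(x,z):=x^Tz$ and $t_i:=1+a_1+\dots+a_i$, with $t_0=1$. By (16),

$$
p_i+t_i\Delta_{i,\mathcal J}=(p_0+\Delta_{0,\mathcal J})+\Big(t_i\Delta_i-\Delta_0-\sum_{l=1}^ia_l\Delta_l\Big)_{\mathcal J}.
$$

The first term on the right is fixed, and the coefficients in the second sum to zero. By (17) and $v=Mu$, there is $C_0\ge0$ such that $Q(p_i+t_i\Delta_{i,\mathcal J})\ge-C_0$ for all $i$.

Write
$$
C_0+Q(p_i+t\Delta_{i,\mathcal J})=G_i+G_i't+G_i''t^2.
$$
Then $G_i\ge0$, and $G_i'=|\mathcal J|m_i\ge1$ by (16). Nonnegativity at $t=t_i$ gives $G_i''\ge-(G_i+G_i't_i)/t_i^2$. Evaluating at $t=a_i$ yields

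$$
G_{i-1}\ge G_i\Big(1-\frac{a_i^2}{t_i^2}\Big)+G_i'a_i\Big(1-\frac{a_i}{t_i}\Big)\ge\frac{t_{i-1}}{t_i}(G_i+a_i).
$$

Thus $G_{i-1}/t_{i-1}\ge G_i/t_i+a_i/t_i$, and so $G_0\ge\sum_{i\ge1}a_i/t_i$. This series diverges, because $\prod_{l\le i}(1-a_l/t_l)=1/t_i\to0$. We have reached a contradiction. □

**Theorem 2 (Condition number during the iterations)** *Fix a regularized problem, $\tau\in(0,1)$ and $\Gamma\ge1$. Consider all runs with nonincreasing barrier parameters that satisfy*

$$
\|(x^0,z^0)\|\le\Gamma,\qquad\mu_0\le\Gamma\min_jx_j^0z_j^0.\tag{18}
$$

*There is a constant $C$ such that, for all these runs and all $k$,*

$$
\|(x^k,z^k)\|\le C,\qquad\alpha_k\ge\mu_k/C,\qquad\mu_k\kappa_k\le C.
$$

*Moreover, $\mu_k\kappa_k\to0$ as $\mu_k\to0$, uniformly over these runs and over $k$.*

**Proof.** Since $M(x-x^*)=z-z^*+w$ and $(x-x^*)^T(z-z^*)\le x^Tz$,

$$
\lambda_{\min}(M)\|x-x^*\|^2\le x^Tz+\|w\|\,\|x-x^*\|.\tag{19}
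$$

Let $R_k$ and $\Psi_k$ be the maxima of $\|(x^l,z^l)\|$ and $\psi_l$ over $l\le k$. By (7), a product that is at least $\mu$ cannot increase, and therefore $\pi_j^k\le\max(\Gamma^2,2\Psi_kR_k)$. Also $\|w^k\|\le\|w^0\|$. Hence (19) gives $R_k^2\le C_1(1+\Psi_kR_k)$. It follows that

$$
L_k:=C_2(1+\Psi_k)
$$

bounds $R_k$, $\|w^0\|$ and $\Psi_k$, where $C_1$ and $C_2$ do not depend on the run.

Take $\delta$ from Lemma 4 with $\varepsilon=1/(3C_2)$. At any iteration with $\psi_k=\Psi_k\ge1$ we have $\psi_k>\varepsilon L_k$, so the lemma forces $\delta L_k^2<\mu_k\le\Gamma^3$. Thus $\Psi_k$ and $R_k$ are uniformly bounded, and one value of $L$ serves in Lemma 4 for all runs and all $k$.

A second application of that lemma shows that $\psi_k\to0$ uniformly as $\mu_k\to0$. Lemma 1 gives $\mu_k\kappa_k=O(\psi_k)$. Finally, (6) bounds $\alpha_k$ below by a positive multiple of $s_{\min}^k$, and $s_{\min}^k\ge\mu_k/L$. □

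**Theorem 3 (Limiting condition number)** *Consider any run on a regularized problem, feasible or not. Suppose that either*

1. *$\mu_k$ follows (3) and never becomes zero, which is automatic if $\bar\alpha<1$; or*
2. *$\mu_k$ is nonincreasing, $\mu_k\to0$ and $\sum_k\mu_k=\infty$.*

*Then the iterates converge to the solution. If the solution is strictly complementary, $\kappa_k$ has a finite limit.*

**Proof.** The start satisfies (18) for some $\Gamma$, so $\alpha_k\ge\mu_k/C$. In the second case this gives $\sum_k\alpha_k=\infty$. In the first case it rules out a positive limit of $\mu_k$. The factors in (3) are then positive and their product tends to zero, so again $\sum_k\alpha_k=\infty$. In both cases $\mu_k$, $\psi_k$, $w^k$ and $r_p^k$ tend to zero.

Fix $\varepsilon>0$. For large $k$ we have $\mu_k\le\varepsilon/2$ and $2C\psi_k\le\varepsilon$. Applying (7) in the cases $\pi_j^k\le\mu_k$, $\mu_k<\pi_j^k\le\varepsilon$ and $\pi_j^k>\varepsilon$ gives

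$$
\pi_j^{k+1}\le\max\big(\varepsilon,\ (1-\alpha_k/4)^2\pi_j^k\big).
$$

Hence $\limsup_k\pi_j^k\le\varepsilon$, and so $(x^k)^Tz^k\to0$. By (19), $x^k\to x^*$. The vanishing residuals give $z^k\to z^*$ and $y^k\to y^*$. The last claim follows from Lemma 1 and continuity. □

Bounded iterates that keep each $\pi_j$ above a fixed multiple of $\mu$ have $\operatorname{cond}(K_{2.5})=O(\mu^{-1/2})$, because $s_j\ge2\sqrt{\pi_j}$. The next result shows that this estimate cannot replace the one in Theorem 2 for any $\tau$. It also shows that no exponent below one works for all $\tau$.

**Proposition 2 (Lower bound for positive $\mu$)** *Let*

$$
\gamma(\tau):=\frac{\log(1-\tau)}{\log(1-\tau)-\log(1+\tau)},
$$

*so that $\frac12<\gamma(\tau)<1$ and $\gamma(\tau)\to1$ as $\tau\to1$. Take $m=n=1$, $H=A=b=0$ and $c=D_1=D_2=1$. Start from $x^0=1$, $z^0=\mu_0$ and use (3). For all small $\mu_0$, condition (18) holds with $\Gamma=2$, and some iteration $k$ has*

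$$
\mu_0/2\le\mu_k\le\mu_0,\qquad\kappa_k\ge c_\tau\,\mu_k^{-\gamma(\tau)},
$$

*where $c_\tau>0$ depends only on $\tau$.*

**Proof.** Here $w=1+x-z$, and (5) gives $-\Delta x/x=(1+x-\mu/x)/(x+z)$. Put $\omega_l:=(4/\tau)(1+\tau)^l\mu_0$, and let $k$ be the largest integer with $\omega_k\le(1-\tau)^k$. Then $(1-\tau)^k=\Theta(\mu_0^{\gamma(\tau)})$, which is at most $\frac12$ for small $\mu_0$.

We show by induction that, for $l\le k$,

$$
x^l=(1-\tau)^l,\qquad z^l+3\mu_0/\tau\le\omega_l.
$$

This holds for $l=0$. If it holds for some $l<k$, then at that iteration $x\ge4\mu_0$ and $z\le\min(x,\frac12)$. Therefore

$$
-\frac{\Delta x}x\ge\frac{\frac34+x}{x+z}\ge\max\Big(1,\frac1{3x}\Big),\qquad\frac{\Delta z}z=\frac\mu{xz}-1-\frac{\Delta x}x>0.
$$

So $x$ blocks the step and $\alpha\le3x$. By (4), $z^+\le(1+\tau)z+3\mu_0$, which completes the induction.

At iteration $k$ we have $z^k\le x^k$, so $w^k\ge1$ and $\mu_k\ge\mu_0w^k/w^0\ge\mu_0/2$. Finally $K_{2.5}=\operatorname{diag}(-s,1)$, and so $\kappa_k\ge\frac12(1-\tau)^{-k}$. □

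For example, $\gamma(0.99)\approx0.87$.

### 5.2 Linear problems without regularization

Lemma 4 needs $M$ to be positive definite. For linear problems a different argument shows that rule (2) by itself keeps the iterates in a very wide neighborhood of the central path.

**Proposition 3 (An implicit neighborhood)** *Consider a strictly feasible run on an unregularized linear problem, with positive nonincreasing $\mu_k$. Suppose that $\Gamma\ge1$ satisfies $\mu_0\le\Gamma\min_j\pi_j^0$ and $(x^k)^Tz^k\le\Gamma\mu_k$ for all $k$. Put*

$$
\rho:=\frac{1-\tau}2,\qquad\gamma_i:=\frac\rho{2\Gamma}\Big(\frac\rho{2n}\Big)^{n-i}\quad(1\le i\le n).
$$

*Then $\pi_j^k\ge\gamma_1\mu_k$ and $\alpha_k\ge\tau\gamma_1/\sqrt{n+1}$ for all $j$ and $k$.*

**Proof.** We prove by induction on $k$ that

$$
\sum_{j\in\mathcal J}\pi_j\ge\gamma_{|\mathcal J|}\,\mu\qquad\text{for every nonempty }\mathcal J\subseteq\{1,\dots,n\}.\tag{20}
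$$

This holds initially. Assume it at the current iterate, and fix $\mathcal J$, with $i$ elements and sum $S$. Since $\mu^+\le\mu$, it suffices to show that $S^+\ge\gamma_i\mu$.

The ratios $x_j^+/x_j$ and $z_j^+/z_j$ are at least $1-\tau$. By (4), their sum is at least $1+\alpha\mu/\pi_j$. Hence $\pi_j^+\ge\rho(\pi_j+\alpha\mu)$. This settles the cases $S\ge\gamma_i\mu/\rho$ and $\alpha\ge\gamma_i/\rho$.

In the remaining case, $S\le\mu/2$ and $\alpha\Gamma\le\frac12$. For $j\notin\mathcal J$, (20) applied to $\mathcal J\cup\{j\}$ gives

$$
\pi_j\ge(\gamma_{i+1}-\gamma_i/\rho)\mu\ge n\alpha\mu.
$$

The last block row of (K3) implies $\Delta x_j\Delta z_j\le(\mu-\pi_j)^2/(4\pi_j)$, and feasibility implies $\Delta x^T\Delta z=0$. Thus

$$
\sum_{j\in\mathcal J}\Delta x_j\Delta z_j\ge-\frac14\sum_{j\notin\mathcal J}\Big(\frac{\mu^2}{\pi_j}+\pi_j\Big)\ge-\frac\mu4\Big(\frac1\alpha+\Gamma\Big).
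$$

It follows that

$$
S^+=S+\alpha(i\mu-S)+\alpha^2\sum_{j\in\mathcal J}\Delta x_j\Delta z_j\ge S+\alpha\mu\big(1-\tfrac12-\tfrac14-\tfrac18\big)\ge S,
$$

which proves (20). Using $\Delta x^T\Delta z=0$ once more,

$$
\sum_j\pi_j\Big[\Big(\frac{\Delta x_j}{x_j}\Big)^2+\Big(\frac{\Delta z_j}{z_j}\Big)^2\Big]=\sum_j\frac{(\mu-\pi_j)^2}{\pi_j}\le\Big(\frac n{\gamma_1}+\Gamma\Big)\mu.
$$

Each of $|\Delta x_j|/x_j$ and $|\Delta z_j|/z_j$ is therefore at most $\sqrt{n+1}/\gamma_1$, and the bound on $\alpha_k$ follows. □

**Corollary 3 (Convergence without regularization)** *For a strictly feasible run on an unregularized linear problem, the duality gap $g_k:=(x^k)^Tz^k$ tends to zero if $\mu_k$ follows (3) and never becomes zero. If instead $\mu_k=\sigma g_k/n$ with $\sigma\in(0,1)$, then $g_k\to0$ Q-linearly, with a ratio that depends only on $n$, $\sigma$, $\tau$ and $\min_j\pi_j^0/g_0$.*

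**Proof.** We have $g_{k+1}=(1-\alpha_k)g_k+\alpha_kn\mu_k$. Under (3), the gap is therefore bounded. If $\mu_k$ had a positive limit, Proposition 3 would bound $\alpha_k$ away from zero, which contradicts (3). So $\mu_k\to0$ and $\sum_k\alpha_k=\infty$, and the recursion gives $g_k\to0$.

Under the second rule, $g_{k+1}=(1-(1-\sigma)\alpha_k)g_k$. Proposition 3 applies with $\Gamma=\max(n/\sigma,\ \mu_0/\min_j\pi_j^0)$. □

## 6 Discussion

Our example does not contradict the limiting analysis of Ghannad et al. (2020), which concerns a strictly complementary solution. It shows that regularization, strict complementarity at the solution, a matrix $M$ close to the identity and a nearly central start are together insufficient to make that analysis apply. Theorem 3 gives an inexpensive remedy: cap the steplength used in the update of $\mu$ at any fixed $\bar\alpha<1$. Positivity of $\mu$ is not enough for other updates, since Theorem 1 also covers positive sequences that decrease geometrically.

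The failing runs are specially chosen. We have not shown that they occur for an open set of starting points, or that they persist under rounding. For fixed $\tau$, the worst exponent of $1/\mu$ in Theorem 2 lies between $\gamma(\tau)$ and $1$, and we have not determined it. We also do not know whether the exponential dependence on $n$ in Proposition 3 is necessary. Our convergence proofs do not cover nonquadratic objectives or separate primal and dual steplengths.
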